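\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,natbib,url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{How Much Value Can Stake Secure?\\ A Tight Bound for Choosing Between Two Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proof of stake protocol uses fines to induce nodes to confirm the true chain when they would rather confirm a false one. We determine how large the gain from a false chain can be before this fails. We consider finite mechanisms that choose between two chains and fine each of $n$ nodes at most $F$. Self-interested owners know their own gains, may hold several nodes and may correlate their play, but cannot write side contracts. Except with probability $\eps$, at most a share $\beta$ of nodes is faulty, and a guaranteed honest minority exceeds the fault bound plus twice the largest holding by a fixed share of the network. For $0<2\eps\le\delta<1/8$, the largest gain per owner at which some mechanism errs with probability at most $\delta$ in every equilibrium is
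\[
\Theta\Big(\frac{nF}{\beta}\ln\Big(1+\frac{\beta\delta}{\eps}\Big)\Big),
\]
read as $\Theta(nF\delta/\eps)$ when $\beta=0$. A one-round mechanism in which each node reports one integer attains this value. Above it, every mechanism, including those with many stages and escalating fines, is defeated by an attacker who sends private advice and pays no bribes. Allowing fines to be paid to other nodes raises the value by at most a factor of order $\ln n$.
\end{abstract}

\newpage

\section{Introduction}

A blockchain regularly has to choose between two versions of its ledger. A proposed block is accepted or rejected, or one branch of a fork is kept and the other dropped. Often both versions are technically valid, and only the nodes that watched the network know which is true. If a majority of nodes is honest, a vote settles the matter. If not, the protocol must rely on nodes that may profit from the false version. Under proof of stake, its instrument is the threat to take their deposits.

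\citet{GH} proposed treating this as a problem of mechanism design, with the aim of making truth the only equilibrium outcome. Their mechanism for confirming blocks consults two nodes and uses an arbitrarily small fine. As they explain, it depends on the two being unable to coordinate on a false block. When they turn to attackers holding many nodes, the fine they require grows with the attacker's gain. They suggest raising the fine from round to round and leave the schedule open. They also leave open what happens when nodes are imperfectly informed.

Behind these issues is a quantitative question: how much value can a given amount of stake secure under the best mechanism? Two literatures suggest opposite answers. In the analysis of majority attacks by \citet{Budish}, the cost of security is proportional to the value of an attack. In implementation theory, \citet{AM92,AM94} show that arbitrarily small fines can overcome any bounded preference over outcomes.

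We answer the question up to a constant factor. Let $S=nF$ be the total stake. Protocols are designed on the assumption that at least a certain number of nodes are honest and at most a share $\beta$ are faulty (Byzantine). Suppose that this assumption fails with probability at most $\eps$, and that the wrong chain may be confirmed with probability at most $\delta$, where $0<2\eps\le\delta<1/8$. Suppose also that the guaranteed honest nodes are not a majority, but outnumber the faulty nodes and any two owners together by a fixed share of the network. Then the largest gain per owner that a finite mechanism can withstand in all its equilibria is of order
\[
\frac{S}{\beta}\ln\Big(1+\frac{\beta\delta}{\eps}\Big).
\]

So mechanism design can make stake secure a large multiple of itself, even against many owners who all want the same false chain. But the multiple is finite whenever $\eps>0$, and it is very sensitive to faults. If faulty nodes normally never appear, it is of order $\delta/\eps$. If any fixed share of them must be tolerated, it is only logarithmic in $\delta/\eps$. For example, with $\delta/\eps=10^9$, the coefficient of $S$ in the formula is $10^9$ at $\beta=0$ and about $1{,}600$ at $\beta=0.01$.

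The mechanism that attains the bound asks each node for an integer whose sign names a chain. A chain earns a score only if many of its supporters report numbers close together. In a dispute, supporters are fined more the larger their numbers are relative to each other. If all supporters of the false chain lowered their numbers by one, their closeness would be unchanged. The effects of their individual moves on the outcome therefore nearly cancel, while their savings in fines add up, and so someone wants to move. Faulty nodes do not respond to fines, which leaves a share $\beta$ of the effects uncancelled.

The attack that matches the bound works against every finite mechanism. The attacker privately recommends a strategy to each rational node, and following the recommendations is a sequential equilibrium. The attack uses the rare states in which too many nodes are faulty to sustain lying in the ordinary states. Since it covers multi-stage mechanisms, no schedule of escalating fines drawn from the same deposits improves on our one-round mechanism by more than a constant factor.

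Two further results follow. If fines can be paid out to other nodes, for instance as bounties, the secured value rises by at most a factor of order $\ln n$. And if separately owned nodes are independently honest with probability $p_H\le1/2$ and faulty with a smaller probability $p_F\in(0,1/4]$, the secured value without such payouts is of order $n^2F$.

Like Gans and Holden, we take it as given that the code of the mechanism runs and its fines are collected. Whether slashing can be enforced is studied by \citet{BLR}. We assume that owners know their own gains from each chain and that the designer knows a bound on those gains. Owners may correlate their play in any way, but they cannot make binding side contracts. Nodes joined by such contracts count as having one owner.

The mix of honest, faulty and rational participants comes from \citet{BAR}; see also \citet{Eliaz} and \citet{ADGH}. \citet{TRAP} and \citet{NG} use deposits to reduce the number of honest nodes needed to prevent conflicting decisions. \citet{ASS} keep clients consistent with no honest validators and bound the censorship an adversary can buy. Our concern is instead which of two valid outcomes is chosen, when nothing can prove a report false. \citet{MBEJ} obtain a tight quadratic bound on the total bribe needed to suppress an alert. Their alerts are verifiable, and the quadratic term comes from paying one node the deposits of the rest. Our $n^2F$ bound has neither feature.

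In implementation theory, \citet{Mats} and \citet{KTH} use honesty to remove untruthful equilibria. \citet{AFHKT} show that subgame perfect implementation is fragile to small changes in information, and \citet{CHKSW} construct mechanisms that withstand such changes. We measure perturbations by their ex ante probability, following \citet{KM}. \citet{PS} use that measure for implementation, mainly asking that some equilibrium remain good as the perturbation vanishes. We consider the worst equilibrium and ask how large the perturbation can be for a given size of fine. We know of no earlier matching bounds for this trade-off. Our attack starts from the interpretation of incentive multipliers as Markov chains, due to \citet{HS} and \citet{Myerson} and developed for mechanism design by \citet{BD}. The new step is to use faulty nodes to run those chains at different speeds.

Section 2 sets out the model and states the main theorem. Section 3 constructs the mechanism, and Section 4 constructs the attack and gives the two further results. Section 5 concludes.

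\section{The Value Secured by Stake}

There are $n$ nodes and two chains, $A$ and $B$. One of them, $\omega$, is true. Each node deposits $F>0$, and $S=nF$.

A \textbf{mechanism} is a finite extensive game form with perfect recall, played by the nodes and possibly by chance. Each terminal history confirms one chain and assigns each node a fine $f_i\in[0,F]$.\footnote{A reward that may be withheld is equivalent to a fine, so rewards can be accommodated by adding the largest possible reward to $F$.} The mechanism also prescribes a strategy, possibly mixed, for each node and each value of $\omega$.

An \textbf{environment} is a finite probability space of states. Each state specifies:
\begin{enumerate}
\item The true chain $\omega$.
\item A set of \textit{honest} nodes, which play the strategies prescribed for $\omega$.
\item A set of \textit{faulty} nodes, and the pure strategy that each of them plays.
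\item An allocation of the remaining nodes among rational \textit{owners}, each of whom holds at most $c$ nodes.
\item A private signal for each owner $o$. It reveals at least which nodes $o$ holds and a number $\theta_o\in[-\theta,\theta]$.
\end{enumerate}
An owner controls its nodes jointly. It receives $\theta_o$ if $B$ is confirmed, pays its nodes' fines, and maximizes its expected payoff. Signals need not reveal $\omega$. They may be correlated with each other and with the behaviour of faulty nodes, so equilibria across environments include the Bayes correlated equilibria of \citet{BM}. A node that follows the protocol but is wrong about $\omega$ counts as faulty.

Fix integers $h\ge1$, $b\ge0$ and $c\ge1$. A state is \textit{normal} if at least $h$ nodes are honest and at most $b$ are faulty. An \textit{$\eps$-environment} is one in which abnormal states have probability at most $\eps$. The designer knows $n,F,h,b,c,\theta$ and $\eps$, but not the environment. Write
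\[
\beta=b/n,\qquad \lambda=\theta/S.
\]

The \textit{error} of an equilibrium is the probability that the confirmed chain is not $\omega$. Let $e^*(\theta)$ be the infimum over mechanisms of the supremum of the error over $\eps$-environments and their sequential equilibria. It is nondecreasing in $\theta$. The \textbf{secured value} at tolerance $\delta$ is
\[
\theta^*=\sup\{\theta:e^*(\theta)\le\delta\}.
\]
If $h>n/2$, majority voting has error at most $\eps$ for every $\theta$. Our main result concerns the other case.

\begin{theorem}\label{thm}
Suppose that $b+2c+\gamma n\le h\le n/2$ for some $\gamma>0$, and that $0<2\eps\le\delta<1/8$. Let $K=10^5/\gamma^4$ and
\[
\ell=\frac1\beta\ln\Big(1+\frac{\beta\delta}{\eps}\Big),
\]
with $\ell=\delta/\eps$ when $\beta=0$. Then
\[
\frac{S\ell}{2K}\le\theta^*\le256\,S\ell .
\]
The same bounds hold if sequential equilibrium is replaced by Bayes--Nash equilibrium.
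\end{theorem}

The constants do not depend on $n$, $\beta$, $\eps$ or $\delta$, and we have not tried to optimize them. The theorem follows from Propositions \ref{up} and \ref{low}, which bound the error from above and below. We complete its proof in Section 4.2.

\section{A Mechanism for Disputed Chains}

\subsection{A Clustering Mechanism}

Assume that $b+2c+\gamma n\le h\le n$. Put $g=\gamma/2$, so that $K=6250/g^4$. The mechanism uses $L=1+\lfloor K\beta\lambda\rfloor$ scales,
\[
\sigma_k=2^{k-1}\lceil K(1+\lambda)\rceil\qquad(k=1,\dots,L),
\]
and the constants
\[
X=\sigma_L^2,\qquad Y=2\sigma_L,\qquad q=h-gn .
\]
Note that $gX\ge Y$ and $q\ge b+2c+gn$. We write $z^+=\max\{z,0\}$ and $z^-=(-z)^+$, applied to vectors coordinate by coordinate.

Support for one chain is described by a vector $y\in\{0,\dots,X\}^n$. Node $i$ is a \textit{supporter} if $y_i>0$. The size of the largest cluster at scale $\sigma_k$ is
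\begin{equation}\label{cluster}
N_k(y)=\max_{a\in\mathbb R}\ \sum_{i=1}^n\Big(\frac{y_i}{X}-\frac{(y_i-a)^2}{\sigma_k^2}\Big)^+ .
\end{equation}
Each supporter contributes at most one and other nodes contribute nothing. Fix a nondecreasing function $\Lambda$ that equals $0$ on $(-\infty,q]$ and $1$ on $[h,\infty)$, and whose derivative is at most $2/(gn)$ and has Lipschitz constant at most $4/(gn)^2$.\footnote{For $u\in[0,1/2]$, take $\Lambda(q+gnu)=2u^2$ and $\Lambda(h-gnu)=1-2u^2$.} The chain's \textbf{score} is
\[
W(y)=\frac1L\sum_{k=1}^L\Lambda(N_k(y))\in[0,1].
\]

Fines depend on the \textbf{spread}
\begin{equation}\label{spread}
d(y)=\max\Big\{1,\ \min_{|U|=\lceil q\rceil}\Big(\max\{Y,\max_{i\in U}y_i\}-\min_{i\in U}y_i\Big)\Big\},
\end{equation}
where $U$ ranges over sets of nodes. This is essentially the length of the shortest interval containing $\lceil q\rceil$ reports. The constant $Y$ prevents the zeros from counting as a tight group. Let $\Psi(z)=(1+z)/2$ on $[-1,1]$, with $\Psi=0$ below that interval and $\Psi=1$ above it. A supporter's \textbf{charge} is
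\begin{equation}\label{charge}
\chi_i(y)=\frac Fn\sum_{j:\,y_j>0}\Psi\Big(\frac{y_i-y_j}{d(y)}\Big).
\end{equation}
The sum includes $j=i$, so the charge lies between $F/(2n)$ and $F$.

The \textbf{clustering mechanism} runs as follows:
\begin{enumerate}
\item Nodes simultaneously report integers $x_i\in\{-X,\dots,X\}$. The prescribed report is $-X$ if $A$ is true and $X$ if $B$ is true.
\item Chain $B$ is confirmed with probability $\frac12\big(1+W(x^+)-W(x^-)\big)$. Otherwise $A$ is confirmed.
\item If at least $h$ nodes report $-X$, each node with a positive report is fined $\chi_i(x^+)$.
\item If at least $h$ nodes report $X$, each node with a negative report is fined $\chi_i(x^-)$. There are no other fines.
\end{enumerate}
Fining both sides of a dispute is taken from \citet{GH}, and charging the most extreme supporters most is in the spirit of \citet{AM92}.

\begin{proposition}\label{up}
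Suppose that $b+2c+\gamma n\le h\le n$. In every $\eps$-environment, every Bayes--Nash equilibrium of the clustering mechanism has error at most
\[
\eps+K\eps\lambda e^{K\beta\lambda}.
\]
\end{proposition}

\subsection{Robustness to Coalitions and Faults}

Say that a set of nodes \textit{retreats} if each of its members with a positive report lowers that report by one. We prove Proposition \ref{up} by adding up the owners' gains from retreating.\footnote{Undercutting deviations are used to rule out correlated equilibria of Bertrand competition by \citet{JS}.} The first lemma concerns fines.

\begin{lemma}\label{fines}
At any profile $x$, the total fine of a set $C$ does not rise when $C$ retreats. If at least $h$ nodes report $-X$, it falls by at least $F/(8nd)$ times the number of pairs $i\in C$, $j\notin C$ with positive reports and $|x_i-x_j|\le d/2$, where $d=d(x^+)$.
\end{lemma}

\begin{proof}
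A retreat leaves $x^-$ unchanged and cannot raise the number of reports equal to $X$. So fines on negative reports do not rise. If fewer than $h$ nodes report $-X$, positive reports are not fined before or after. Suppose then that at least $h$ nodes report $-X$, and sum (\ref{charge}) over the supporters of $B$ in $C$.

Since $\Psi(z)+\Psi(-z)=1$, the values of $\Psi$ with $i,j\in C$ add up to half the square of the number of those supporters. This does not rise.

Let $d'$ be the new spread. For each $U$ in (\ref{spread}), both $\max\{Y,\max_Uy_i\}$ and $\min_Uy_i$ fall by zero or one. Hence $|d'-d|\le1$. Take supporters $i\in C$ and $j\notin C$, and put $z=x_i-x_j$. The term $\Psi(z/d)$ either disappears or becomes $\Psi((z-1)/d')$. If $z\ge d$, the old term is one. If $z\le-d$, then $z-1\le-d'$ and the new term is zero. If $|z|<d$, then
\[
\frac zd-\frac{z-1}{d'}=\frac{d+z(d'-d)}{dd'}\ge0 .
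\]
So the term never rises. When $|z|\le d/2$, the displayed difference is at least $1/(2d')\ge1/(4d)$. As $\Psi$ has slope $1/2$ on $[-3/4,1/2]$, the term then falls by at least $1/(8d)$.
\end{proof}

The second lemma shows that the effects on the score nearly cancel.

\begin{lemma}\label{score}
Suppose that $W(y)>0$, and let $\sigma$ be the smallest $\sigma_k$ with $N_k(y)>q$. Let $(C_o)$ be disjoint sets of nodes, and let $\Delta_o$ be the change in $W$ when $C_o$ alone retreats. Then:
\begin{enumerate}
\item[(a)] $\sum_o\Delta_o\ge-12/(g\sigma_1)$.
\item[(b)] If the sets contain all but at most $b$ of the supporters, then
\[
\frac\theta2\sum_o\Delta_o\ge-\frac{g^2S}{128\,\sigma}.
\]
\item[(c)] $d(y)<2\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $N_k(y)\le q$, then $\Lambda(N_k)$ is zero and cannot fall. So fix $k$ with $N_k(y)>q$. Let $a$ attain the maximum in (\ref{cluster}), and let $I$ be the set of nodes whose terms are positive there. Every $i\in I$ is a supporter with $|y_i-a|<\sigma_k$. The point $a$ also maximizes the untruncated sum over $I$, so
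\begin{equation}\label{mean}
\sum_{i\in I}(y_i-a)=0.
\end{equation}
When $y_i$ falls by one, the untruncated term of $i\in I$ changes by
\[
z_i=\frac{2(y_i-a)}{\sigma_k^2}-\frac1{\sigma_k^2}-\frac1X .
\]
Since $X\ge\sigma_k^2$ and $\sigma_k\ge2$, we have $|z_i|\le3/\sigma_k$. By (\ref{mean}), $\sum_{i\in I}z_i\ge-2n/\sigma_k^2$.

Put $\zeta_o=\sum_{i\in I\cap C_o}z_i$, so that $\sum_o|\zeta_o|\le3n/\sigma_k$. Keeping $a$ and $I$ fixed shows that the cluster size after $C_o$ retreats is at least $N_k(y)+\zeta_o$. The bound on $\Lambda'$ then shows that the changes in $\Lambda(N_k)$ sum over $o$ to at least $-6/(g\sigma_k)$. Averaging over $k$ gives (a).

Under the hypothesis of (b), $\sum_o\zeta_o\ge-2n/\sigma_k^2-3b/\sigma_k$. Also,
\[
\Lambda(N_k+\zeta_o)-\Lambda(N_k)\ge\Lambda'(N_k)\zeta_o-\frac{2\zeta_o^2}{(gn)^2}.
\]
The changes in $\Lambda(N_k)$ therefore sum to at least
\[
-\frac{4}{g\sigma_k^2}-\frac{6\beta}{g\sigma_k}-\frac{18}{g^2\sigma_k^2}
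\ \ge\ -\frac1{\sigma_k}\Big(\frac{6\beta}g+\frac{22}{g^2\sigma_1}\Big).
\]
The sum of $1/\sigma_k$ over scales $\sigma_k\ge\sigma$ is at most $2/\sigma$. Hence
\[
\frac\theta2\sum_o\Delta_o\ge-\frac S\sigma\Big(\frac{6\beta\lambda}{gL}+\frac{22\lambda}{g^2\sigma_1L}\Big).
\]
Because $L\ge\max\{1,K\beta\lambda\}$ and $\sigma_1\ge K\lambda$, each term in parentheses is at most $g^2/256$. This proves (b).

For (c), take $I$ at scale $\sigma$. We have $\sum_{i\in I}y_i/X>q\ge gn$. So $|I|\ge\lceil q\rceil$, and some member of $I$ has $y_i>gX\ge Y$. In (\ref{spread}), use a set $U\subseteq I$ that includes this member. Its reports differ by less than $2\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{up}]
Fix an equilibrium. In a normal state, the honest nodes give the true chain a score of one whatever the others report. The false chain is then confirmed with probability equal to half its score.

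First consider an owner whose signal has $\theta_o\le0$. Replacing its positive reports by zero cannot raise $W(x^+)$ or its total fine in any state. In a normal state with $\omega=A$, this strictly lowers its fine if it had a positive report. So in equilibrium, almost surely, such owners make no positive reports in normal states with $\omega=A$.

Next consider an owner whose signal has $\theta_o>0$. Let $\Delta_o$ be the change in $W(x^+)$ and $s_o$ the saving in fines if its nodes retreat from their equilibrium reports. Conditional on its signal,
\[
\tfrac12\theta_o\E[\Delta_o]+\E[s_o]\le0 .
\]
By Lemma \ref{fines}, $s_o\ge0$. So the conditional expectation of $\Delta_o$ is not positive, and the inequality remains true with $\theta$ in place of $\theta_o$. Averaging over signals and summing over owners gives
\begin{equation}\label{sum}
\E[Z]\le0,\qquad\text{where }Z=\sum_{o:\,\theta_o>0}\big(\tfrac12\theta\Delta_o+s_o\big).
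\end{equation}

If $W(x^+)=0$, every $\Delta_o$ is nonnegative, so $Z\ge0$. In a normal state with $\omega=B$, every $\Delta_o$ is zero, so again $Z\ge0$. In all states, $Z\ge-6\theta/(g\sigma_1)$ by Lemma \ref{score}(a).

Let $\mathcal E$ be the event that the state is normal, $\omega=A$ and $W(x^+)>0$. On $\mathcal E$, almost surely, every supporter of $B$ is faulty or has an owner with $\theta_o>0$. Take $\sigma$ from Lemma \ref{score}, so that $d=d(x^+)<2\sigma\le Y$. A minimizing set $U$ in (\ref{spread}) then consists of supporters whose reports lie in an interval of length $d$. At least $q-b\ge2c+gn$ of them have owners with $\theta_o>0$. One half of the interval contains at least $c+gn/2$ of these nodes. Each of them is within $d/2$ of at least $gn/2$ supporters with a different owner. Lemma \ref{fines} gives
\[
\sum_{o:\,\theta_o>0}s_o\ \ge\ \frac{(gn)^2}{4}\cdot\frac{F}{8nd}\ \ge\ \frac{g^2S}{64\,\sigma}.
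\]
With Lemma \ref{score}(b), this shows that $Z\ge g^2S/(128\,\sigma_L)$ almost surely on $\mathcal E$. By (\ref{sum}),
\[
\Pr(\mathcal E)\le\eps\cdot\frac{6\theta}{g\sigma_1}\cdot\frac{128\,\sigma_L}{g^2S}
=\frac{768}{g^3}\,\eps\lambda\,2^{L-1}\le K\eps\lambda e^{K\beta\lambda}.
\]
The same bound holds with the chains exchanged. On each of these two events the false chain is confirmed with probability at most $1/2$. Abnormal states add at most $\eps$.
\end{proof}

The proof shows the trade-off behind the choice of $L$. Averaging over $L$ scales divides each node's influence by $L$. Fines are not diluted in the same way, because they adjust to the actual spread of the reports. So fines outweigh the uncancelled influence once $L$ is of order $\beta\lambda$. However, incentives at the coarsest scale are weaker by a factor of $2^{L-1}$ than those at the finest. A rare event at the finest scale can then offset a much more likely one at the coarsest.

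Some other features of the mechanism are worth recording:
\begin{itemize}
\item Rational owners need not know which chain is true. Only the honest nodes must know it.
\item If all nodes other than the faulty ones report as prescribed in a normal state, the true chain is confirmed with certainty and only faulty nodes are fined.
\item For fixed $\gamma$, a report has $O(\beta\lambda+\ln(2+\lambda))$ bits.
\item The error is zero when $\eps=0$, however small $F$ is relative to $\theta$. The next section shows that, without an honest majority, this does not extend to any $\eps>0$.
\end{itemize}

\section{Attacks on Arbitrary Mechanisms}

We now show that no mechanism does substantially better. The attack uses only owners who hold a single node and know the true chain.

\begin{proposition}\label{low}
Suppose that $h\le n/2$, $b\le n$ and $\lambda\ge32$. Every mechanism has an $\eps$-environment and a sequential equilibrium with error at least
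\[
\min\Big\{\frac18,\ \frac{\eps\lambda e^{\beta\lambda/8}}{128}\Big\}.
\]
\end{proposition}

\subsection{An Attack by Private Advice}

We begin with a game in normal form. Let $R$ be a set of at most $n$ nodes with finite strategy sets $M_i$, and let $M=\prod_{i\in R}M_i$. Node $i$ has payoff
\[
u_i(m)=\theta V(m)+T_i(m),\qquad V(m)\in[0,1],\quad T_i(m)\in[0,F'].
\]
In the application, $V$ is the probability of confirming the false chain and $T_i$ is essentially the deposit returned. Write $\bar V=\max_mV(m)$ and $\lambda'=\theta/(nF')$.

The attacker draws a profile $m$ and a faulty set $D\subseteq R$. Nodes in $D$ play as directed, and each other node $i$ is advised to play $m_i$. A nonnegative measure $\mu$ on pairs $(m,D)$ is \textit{obedient} if, for all $i$, $m_i$ and $m_i'$,
\[
G_i(m_i,m_i';\mu):=\sum_{m_{-i}}\ \sum_{D\not\ni i}\mu(m,D)\big[u_i(m_i',m_{-i})-u_i(m)\big]\le0 .
\]

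Fix $\eta\in[0,1]$. Let $\xi_i$, $i\in R$, be independent and uniform on $[0,1]$, and put
\[
a_i=1-\eta+\eta\xi_i .
\]
Call a distribution $\pi$ on subsets of $R$ \textit{$\eta$-admissible} if it is the law of a random set $D$ with $\Pr(i\notin D\mid\xi)=a_i$ for every $i$.

\begin{lemma}\label{advice}
Let $\pi$ be $\eta$-admissible, $\lambda'\ge16$ and $\kappa>(16/\lambda')e^{-\eta\lambda'/8}$. There are nonnegative measures $\mu_1,\mu_2$ such that $\mu_1+\mu_2$ is obedient and:
\begin{enumerate}
\item[(a)] $\mu_1$ is a probability measure under which $D$ has law $\pi$ and $\E[V]\ge\bar V-1/4$;
\item[(b)] $\mu_2$ has total mass at most $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: Duality.} The pairs $(\mu_1,\mu_2)$ satisfying (a) and (b) form a nonempty compact convex set. For multipliers $r_i(m_i,m_i')\in[0,1]$, define
\[
\Gamma(\mu)=\sum_{i,m_i,m_i'}r_i(m_i,m_i')\,G_i(m_i,m_i';\mu).
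\]
This is bilinear in $r$ and $\mu$. By the minimax theorem, it is enough to find, for each fixed $r$, a pair satisfying (a) and (b) with $\Gamma(\mu_1+\mu_2)\le0$.

Choose $m^0$ with $V(m^0)=\bar V$. Let $P_i(t_i)$ be the law at time $t_i\ge0$ of the continuous-time Markov chain on $M_i$ that starts at $m_i^0$ and jumps from $m_i$ to $m_i'$ at rate $r_i(m_i,m_i')$. For a vector of times $t$, let $V(t)$, $T_i(t)$ and $u_i(t)$ denote expectations under $\prod_jP_j(t_j)$. These are smooth functions of $t$. Writing $\partial_i$ for the derivative in $t_i$, the forward equation gives
\[
\partial_iu_i(t)=\E\Big[\sum_{m_i'}r_i(m_i,m_i')\big(u_i(m_i',m_{-i})-u_i(m)\big)\Big].
\]
Any random pair $(t,D)$ induces a law $\mu$ on $(m,D)$, by drawing $m$ from $\prod_jP_j(t_j)$ given $(t,D)$. For that law,
\begin{equation}\label{Gamma}
\Gamma(\mu)=\E\Big[\sum_{i\notin D}\big(\theta\,\partial_iV(t)+\partial_iT_i(t)\big)\Big].
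\end{equation}

The function $w\mapsto\E[V(w\xi)]$ is continuous and equals $\bar V$ at zero. Suppose it stays above $\bar V-1/8$. Each $P_i(t_i)$ converges to a stationary law as $t_i\to\infty$. Let $\mu_1$ be the product of these limits and $\pi$, and let $\mu_2=0$. Then (a) and (b) hold, and $\Gamma(\mu_1)=0$ by stationarity. We may therefore assume that there is $w>0$ with
\begin{equation}\label{drop}
\E[V(w\xi)]=\bar V-1/8 .
\end{equation}

\textit{Step 2: States with many faults.} Let $\tau$ be uniform on $[0,w]$ and independent of $\xi$. Set
\[
t_i=\big(\tau-w(1-\xi_i)\big)^+,\qquad D=\{i:t_i=0\},
\]
and call the induced law $\hat\mu$. For fixed $\xi$, the vector $t$ moves from $0$ to $w\xi$ as $\tau$ moves from $0$ to $w$. Along this path $dV/d\tau=\sum_{i\notin D}\partial_iV$, except at finitely many points. By (\ref{drop}), the terms involving $V$ in (\ref{Gamma}) total $-\theta/(8w)$.

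Conditional on $\tau$ and $\xi_{-i}$, the time $t_i$ has density $1/w$ on $(0,\tau]$ and is otherwise zero. So the conditional expectation of $\mathbf 1_{\{i\notin D\}}\partial_iT_i$ is $[T_i(\tau,t_{-i})-T_i(0,t_{-i})]/w$. Thus
\begin{equation}\label{money1}
\E\Big[\sum_{i\notin D}\partial_iT_i\Big]\le\frac{nF'}{w}=\frac{\theta}{\lambda'w}.
\end{equation}
Since $\lambda'\ge16$, we obtain $\Gamma(\hat\mu)\le-\theta/(16w)$. Set $\mu_2=\kappa\hat\mu$.

\textit{Step 3: Ordinary states.} For $s\ge0$, set $t_i=w\xi_i+sa_i$, and draw $D$ given $\xi$ as in the definition of admissibility. Call the induced law $\mu^s$, and let $v(s)=\E[V(t)]$. Under $\mu^s$ the set $D$ has law $\pi$, and $v(0)=\bar V-1/8$. The probability that $i\notin D$ given $\xi$ equals the speed $dt_i/ds$. So (\ref{Gamma}) becomes
\[
\Gamma(\mu^s)=\theta v'(s)+\sum_i\E[a_i\,\partial_iT_i].
\]
Fix $\xi_{-i}$ and regard $T_i$ as a function of $\xi_i$. Integration by parts gives
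\[
\int_0^1a_i\frac{dT_i}{d\xi_i}\,d\xi_i
=T_i\big|_{\xi_i=1}-(1-\eta)T_i\big|_{\xi_i=0}-\eta\int_0^1T_i\,d\xi_i\le F'.
\]
Since $dt_i/d\xi_i=w+\eta s$, it follows that
\begin{equation}\label{money2}
\sum_i\E[a_i\,\partial_iT_i]\le\frac{nF'}{w+\eta s}=\frac{\theta}{\lambda'(w+\eta s)} .
\end{equation}

\textit{Step 4: Choosing $s$.} Put $J=\kappa\lambda'/16$, so that $J>e^{-\eta\lambda'/8}$. Steps 2 and 3 give
\[
\Gamma(\mu^s+\mu_2)\le\theta\big(v'(s)+\psi(s)\big),\qquad
\psi(s)=\frac1{\lambda'}\Big(\frac1{w+\eta s}-\frac Jw\Big).
\]
We claim that $\int_0^s\psi\le1/8$ for all $s$. If $J\ge1$, then $\psi\le0$. If $J<1$, then $\eta>0$ and $\psi$ is positive only while $w+\eta s<w/J$. The integral is then at most $\ln(1/J)/(\eta\lambda')<1/8$.

Either $\eta>0$ or $J>1$, so $\psi$ has a negative limit. As $v$ is bounded, the function $v(s)+\int_0^s\psi$ attains its maximum over $[0,\infty)$ at some $s^*$. There $v'(s^*)+\psi(s^*)\le0$, and
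\[
v(s^*)\ge v(0)-\int_0^{s^*}\psi\ge\bar V-1/4 .
\]
Taking $\mu_1=\mu^{s^*}$ completes the proof.
\end{proof}

The multipliers describe a way in which nodes might abandon a lie, and $t_i$ measures how far node $i$ has gone. Bounded fines give weak incentives to go further once these positions are widely dispersed. A faulty node has no incentive constraint, so varying the chance of a fault acts like varying a node's speed. This disperses the positions at rate $\eta$. The accumulated effect of fines is then proportional to $\int ds/(w+\eta s)$, which is the source of both the logarithm and the factor $1/\beta$.

\subsection{Mechanisms with Many Stages}

In a multi-stage mechanism, obedience in the normal form might rest on threats that are not credible. A further small chance of faults removes this concern. Given a mechanism, a true chain $\omega$ and an honest set $H$, let $R$ be the set of other nodes and $M_i$ their sets of pure strategies. Let $V(m)$ be the probability that the false chain is confirmed, and let $\bar V(\omega,H)$ be its maximum. In the next lemma states carry weights that need not sum to one, since rescaling all weights does not affect equilibria.

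\begin{lemma}\label{seq}
Let $\lambda\ge32$, let $\pi$ be $\eta$-admissible, and put $\eps_0=(32/\lambda)e^{-\eta\lambda/8}\le1$. There is an environment with true chain $\omega$ and at most one node per owner, together with a sequential equilibrium, such that:
\begin{enumerate}
\item[(a)] A set of main states has total weight one. On these states the honest set is $H$, the faulty set has law $\pi$, and the error is at least $\bar V(\omega,H)-1/4$.
\item[(b)] The other states have total weight at most $\eps_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each node in $R$ has its own owner whenever it is not faulty. That owner gains $\theta$ from the false chain. Adding a constant, we take its payoff to be $\theta\mathbf 1_{\{\text{false chain}\}}+F-f_i$. Let $\bar u_i(m_i)\in[0,\theta+F]$ be its expected payoff from $m_i$ when all the other $n-1$ nodes play independent, uniformly random pure strategies. For $\nu>0$, define
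\[
T_i(m)=F-\E[f_i\mid m]+\nu\bar u_i(m_i),\qquad F'=F+\nu(\theta+F),
\]
where the expected fine is computed with $H$ honest. If $\nu$ is small enough, Lemma \ref{advice} applies with $\kappa=3\eps_0/4$, and also $2n\nu\le\eps_0/4$. Let $\mu=\mu_1+\mu_2$ be the resulting measure.

Use $\mu_1$ for the main states and $\mu_2$ for further states. In each of these, $H$ is honest, nodes in $D$ play their coordinates of $m$, and the owner of each $i\in R\setminus D$ receives the signal $m_i$. Call $(i,m_i)$ a \textit{type} if it has positive weight under $\mu$. For each type, add states whose total weight is $\nu$ times the weight of that type. In them, owner $i$ receives $m_i$, while all the other $n-1$ nodes are faulty and play independent, uniformly random pure strategies. The added weight is at most $2n\nu$, so (b) holds.

If all others follow their advice, the weighted gain of type $(i,m_i)$ from playing $m_i'$ is exactly $G_i(m_i,m_i';\mu)$, with the term $\nu\bar u_i$ accounting for the added states. So following the advice is a Bayes--Nash equilibrium, and it satisfies (a).

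We may assume that all chance moves in the mechanism have positive probability. Because of the added states, each information set of a type is then reached with positive probability whenever that type's own actions allow it. By perfect recall, its own action probabilities cancel in Bayes' rule. So its beliefs at all its information sets are determined by the other types' strategies and are continuous in them. These beliefs are therefore consistent. Since $m_i$ is a best reply, it is optimal at every information set that it does not itself preclude. At the information sets it does preclude, replace its actions by optimal ones, working backwards. This changes neither the outcome nor any other type's beliefs or payoffs. The result is a sequential equilibrium.
\end{proof}

\begin{proof}[Proof of Proposition \ref{low}]
Divide the nodes into sets $H_A$ and $H_B$, each of size at least $h$. Consider the profile in which $H_A$ plays as prescribed for $A$ and $H_B$ as prescribed for $B$. It shows that
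\begin{equation}\label{half}
\bar V(A,H_A)+\bar V(B,H_B)\ge1 .
\end{equation}
Choose $\omega$ with $\bar V(\omega,H_\omega)\ge1/2$, and let $H=H_\omega$.

Take $\eta=\beta$. Given $\xi$, lay half-open intervals of lengths $1-a_i$, $i\in R$, end to end. Each has length at most one, and their total length is at most $b$. Shift the integers by a uniform random number, and let $D$ consist of the nodes whose intervals contain a shifted integer. The law of $D$ is $\beta$-admissible, and $|D|\le b$. So the main states in Lemma \ref{seq} are normal.

Multiply the weights in that lemma by $\min\{1/2,\eps/\eps_0\}$, and put the remaining probability on a state in which all nodes are honest. This is an $\eps$-environment. The error is at least $\frac14\min\{1/2,\eps/\eps_0\}$, which is the stated bound.
\end{proof}

The errors counted in this proof all occur in normal states. We can now combine the two propositions.

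\begin{proof}[Proof of Theorem \ref{thm}]
Let $u=\beta\delta/\eps$, so that $e^{\beta\ell}=1+u$. The inequalities $u/(1+u)\le\ln(1+u)\le u/\sqrt{1+u}$ give
\[
\ell\sqrt{1+u}\ \le\ \delta/\eps\ \le\ \ell(1+u),
\]
and this also holds when $\beta=0$. At $\lambda=\ell/(2K)$, Proposition \ref{up} bounds the error by $\eps+\frac12\eps\ell\sqrt{1+u}\le\eps+\delta/2\le\delta$.

Since $\beta\le1$, we have $\ell\ge\ln(1+\delta/\eps)>1$. So Proposition \ref{low} applies at $\lambda=256\,\ell$. It gives an error of at least $\min\{1/8,\,2\eps\ell(1+u)^{32}\}\ge\min\{1/8,2\delta\}>\delta$. The bounds on $\theta^*$ follow because $e^*$ is nondecreasing. Both propositions apply under either equilibrium concept.
\end{proof}

\subsection{Paying Fines to Other Nodes}

A protocol may pay the deposits it seizes to other nodes, so that one whistleblower can collect almost all of $S$. Define a \textit{mechanism with bounties} as before, except that the amounts returned to the nodes need only be nonnegative and sum to at most $S$. This multiplies the range of a node's payments by $n$, but it helps much less than that.

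\begin{proposition}\label{bounty}
Under the assumptions of Theorem \ref{thm}, the value secured by mechanisms with bounties is at most $1536\lceil\ln n\rceil S\ell$.
\end{proposition}

\begin{proof}
Let $k=\lceil\ln n\rceil\ge1$. In Lemma \ref{advice}, suppose that $T_i\ge0$ and $\sum_iT_i\le S'$, and set $\lambda'=\theta/(6kS')$. Give each $\xi_i$ the density $\varphi(z)=(k+1)(1-z)^k$, including in the definition of admissibility. The uniform density and the bound on $T_i$ were used only to prove (\ref{money1}) and (\ref{money2}), so we prove these again.

Let $T\ge0$ be smooth on $[z_0,1]\subseteq[0,1]$, and let $a$ be smooth and nondecreasing there with values in $[0,1]$. Since $\varphi(1)=0$, integration by parts gives
\[
\int_{z_0}^1a\varphi\,T'\,dz\le-\int_{z_0}^1\varphi'\,T\,dz=\int_{z_0}^1\frac{k}{1-z}\,T\varphi\,dz .
\]
Apply this to $T_i$ as a function of $\xi_i$. For (\ref{money1}), take $a=1$ and $z_0=1-\tau/w$. For (\ref{money2}), take $a=a_i$ and $z_0=0$. In both cases $nF'$ is replaced by at most
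\[
k\,\E\Big[\sum_i\frac{T_i}{1-\xi_i}\Big]\le kS'\,\E\Big[\max_i\frac1{1-\xi_i}\Big]\le kS'\big(n(k+1)\big)^{1/k}\le6kS'.
\]
Here we used Jensen's inequality with $\E[(1-\xi_i)^{-k}]=k+1$, and then $n^{1/k}\le e$ and $(k+1)^{1/k}\le2$. So Lemma \ref{advice} holds with the new $\lambda'$.

In Lemma \ref{seq}, replace $F-f_i$ by the amount returned to $i$ and take $S'=S+n\nu(\theta+S)$, which tends to $S$ as $\nu\to0$. That lemma and Proposition \ref{low} then hold with $\theta/(6kS)$ in place of $\lambda$. The last paragraph of the proof of Theorem \ref{thm} gives the result.
\end{proof}

\subsection{Independent Faults}

The attack uses rare states in which nearly every node is faulty. Such states have positive probability even when nodes fail independently. In that case there is no separate parameter $\eps$, and the size of the network determines the secured value. We return to mechanisms without bounties.

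\begin{proposition}\label{iid}
Fix $0<p_F<p_H\le1/2$ with $p_F\le1/4$. Consider the environments in which each node is independently honest with probability $p_H$, faulty with probability $p_F$, and otherwise held by its own owner. There are constants $k_1,k_2>0$, depending only on $p_H$ and $p_F$, such that for all large $n$:
\begin{enumerate}
\item[(a)] If $\theta\le k_1n^2F$, some mechanism has error exponentially small in $n$ in every Bayes--Nash equilibrium of every such environment.
\item[(b)] If $\theta\ge k_2n^2F$, every mechanism has error at least $1/8$ in some sequential equilibrium of some such environment.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let $\gamma=(p_H-p_F)/4$, $h=\lceil(p_H-\gamma)n\rceil$, $b=\lfloor(p_F+\gamma)n\rfloor$ and $c=1$. Proposition \ref{up} applies when $n\ge2/\gamma$, and Hoeffding's inequality allows $\eps=2e^{-2\gamma^2n}$. The error is at most $\eps(1+K\lambda e^{K\lambda})\le\eps e^{2K\lambda}$. With $k_1=\gamma^2/(2K)$, this is at most $2e^{-\gamma^2n}$.

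For (b), independently place each node in $H_A$ with probability $p_H$, in $H_B$ with probability $p_H$, and otherwise in neither. The sets are disjoint, so (\ref{half}) holds for every draw. Hence $\E[\bar V(\omega,H_\omega)]\ge1/2$ for some $\omega$.

Let $\eta=2p_F/(1-p_H)\le1$. Given $\xi$, place nodes in $D$ independently with probabilities $1-a_i$. Then each node that is not honest is independently faulty with probability $p_F/(1-p_H)$. For each $H$, take the environment of Lemma \ref{seq}, multiply its weights by $\frac12\Pr(H_\omega=H)$, and add the label $H$ to its signals.

Taken together, the main states give each pattern of honest, faulty and rational nodes exactly half of its required probability. Each required probability is at least $p_F^n$. If $\lambda\ge\max\{32,\,8n\ln(1/p_F)/\eta\}$, the other states have total weight at most $\eps_0/2\le p_F^n/2$. So no pattern has too much weight. Make up the shortfall with new states in which owners receive a new signal, and select any sequential equilibrium on those states. The error is at least $\frac12(\frac12-\frac14)=\frac18$.
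\end{proof}

In this setting, a fixed committee needs of order $\sqrt{\theta/F}$ members. Each additional member adds to the stake and also makes an unrepresentative committee less likely, and the two effects multiply.

\section{Concluding Remarks}

For a choice between two chains, and under the assumptions of Theorem \ref{thm}, the value that fines can secure is of the order of the total stake times $\beta^{-1}\ln(1+\beta\delta/\eps)$. One round of reports achieves this, and further rounds cannot change the order of magnitude. When $\beta\delta/\eps$ is large, halving the share of faulty nodes nearly doubles this expression, whereas halving $\eps$ changes it little.

Several questions remain. Our mechanism needs $h>b+2c$, and its constant $K$ is too large for the stated guarantee to be of direct practical use. The cancellation argument uses two chains and owners who know their own gains, and we do not know whether the factor $1/\beta$ survives with more alternatives. Nor do we know whether the factor $\ln n$ in Proposition \ref{bounty} is needed.

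Finally, a protocol might add other outcomes, such as halting or burning disputed tokens. Our attack applies unchanged if owners may gain $\theta$ from any outcome other than the true chain. It need not apply if attackers are known to prefer the true chain to such an outcome, as \citet{GH} assume for their token-burning mechanism. How much additional value that knowledge can secure is a natural next question.

\end{document}
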